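# Exact Generalization Rates for Multi-class Learning with a Valued Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimax excess risk of multi-class learning when the loss is an arbitrary valued, asymmetric matrix and the classifier may reject or hesitate. For every loss matrix and every class of finite Natarajan dimension, we give a combinatorial condition for learning at the rate $1/n$, with no assumption on the data. For almost every matrix, every $\{0,1\}$-valued matrix and the usual reject option, the condition is also necessary. There are then only four regimes: $n^{-1/2}$, $\ln n/n$, $1/n$ and at most exponentially small. A linear program detects the obstruction to this classification. For matrices without overlapping optimal predictions, we prove that there are either at most these four regimes or a continuum of rates. One $4\times2$ matrix realizes every regular rate between $1/n$ and $\ln n/n$.

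## 1 Introduction

In the agnostic form of the PAC model of Valiant (1984), a learner is compared with the best classifier of a class. For the (0-1) loss and finitely many labels, every nontrivial learnable class has the same rate $n^{-1/2}$ (Natarajan, 1989; Talagrand, 1994; Ben-David et al., 1995). Benabbou and Lang (2017) proposed a more practical setting, with unequal error costs and additional predictions that express rejection or hesitation. They bounded the real risk of a Gibbs classifier in terms of its empirical risk. This leaves open what the additional predictions are worth, that is, which learning rates they make possible.

Learnability with general costs has been studied by Bressan et al. (2025) and Trauger et al. (2025), and the price of a confidence threshold by Jiang (2026). The closest work is that of Bousquet and Zhivotovskiy (2021). They showed that the reject option of Chow (1970), at a cost below $1/2$, gives the rate $O(\ln n/n)$ for binary VC classes (see Neu and Zhivotovskiy (2020) for an online multi-class version). Under a bounded noise assumption, a similar logarithm is governed by the star number (Massart and Nédélec, 2006; Hanneke and Yang, 2015; Zhivotovskiy and Hanneke, 2018).

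In this paper we determine rates up to constant factors, without noise assumptions. We obtain (*i*) a condition for the rate $O(1/n)$ that is valid for every loss matrix, (*ii*) a complete classification into four regimes for all matrices that pass a linear programming test, and (*iii*) a continuum of rates for matrices without overlaps that fail the test.

Let $X$ be a countable input space, $Y$ a finite set of *observed* classes and $C\supseteq Y$ a finite set of *predicted* classes. The loss is a matrix $Q:C\times Y\to[0,1]$, with rows $\ell_c=(Q(c,y))_{y\in Y}$. A *mixture* is a convex combination of rows, that is, the loss vector of a randomized prediction. Vectors are compared coordinatewise. For a distribution $p$ on $Y$, put

$$\varphi(p)=\min_c\,p\cdot\ell_c,\qquad \Delta_c(p)=p\cdot\ell_c-\varphi(p).$$

The prediction $c$ is *optimal* for $p$ if $\Delta_c(p)=0$.

Throughout, $H\subseteq C^X$ is a nonempty class of finite Natarajan dimension $d$. It therefore has at most $(m+1)^d|C|^{2d}$ restrictions to any $m$ points (Natarajan, 1989). We write $H(x)=\{h(x):h\in H\}$. A learner receives $n$ i.i.d. examples $z_i=(x_i,y_i)$ from an unknown distribution $P$. It returns a Gibbs (randomized) classifier $\hat G$, which may use all of $C$. With $R$ the real risk, the minimax excess risk is

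$$\mathcal E_n=\inf_{\text{learners}}\ \sup_P\ \Big(E\,R(\hat G)-\inf_{h\in H}R(h)\Big).$$

Constants in $\lesssim$, $O$ and $\Theta$ may depend on $Q$ and $H$,  but not on $n$ or $P$. The next section proves the classification. The last section formulates the linear program and constructs the continuum.

## 2 Generalization Rates for Multi-class learning

The rates are governed by the following structures.

- Two predictions *tie* if both are optimal for some $p$ and their rows differ on the support of $p$. The class $H$ *has a tie* if some $H(x)$ contains such a pair.
- A *threat* is a triple $(c_1,c_2,c')$, no two members of which tie, with the following property. Both $c_1$ and $c_2$ are optimal for some $p$, and $Q(c',y_0)<Q(c_1,y_0)$ for some $y_0$ in the support of $p$. We allow $c_1=c_2$.
- A threat is *hedgeable* if, whenever $c_1$ and $c_2$ are optimal for $p$, some mixture of predictions optimal for $p$ is at most $\ell_{c'}$ on the support of $p$.
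- A *star* of size $m$ for a threat consists of $x_1,\dots,x_m$ and $h_1,\dots,h_m\in H$ such that $h_j(x_i)$ equals $c_1$, $c'$ or $c_2$ according as $i<j$, $i=j$ or $i>j$.
- Let $A(x\mid x_0,p)=\{h(x):h\in H,\ h(x_0)\text{ is optimal for }p\}$. A *fork* is a choice of $x,x_0,p$ such that no mixture lies below all the rows of $A(x\mid x_0,p)$.

We start from the cell decomposition familiar from partial monitoring (Bartók et al., 2014).

**Lemma 1:** *Fix $u\in\mathbb R^Y$.*

*(a) If $p\cdot u\le0$ whenever $c_1$ and $c_2$ are both optimal for $p$, then $p\cdot u\lesssim\Delta_{c_1}(p)+\Delta_{c_2}(p)$ for all $p$.*

*(b) If $p\cdot u\ge\varphi(p)$ for all $p$, then some mixture is at most $u$.*

***Proof:*** The polytopes $\{\Delta_c=0\}$ cover the simplex, and $\varphi$ is linear on each. It suffices to check (a) at their finitely many vertices, where it follows from the hypothesis. Part (b) is von Neumann's minimax theorem. ∎

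Say that $(c_1,c_2)$ *excludes* $y$ if no $p$ with $p(y)>0$ makes both predictions optimal. Lemma 1 gives

$$p\{y:(c_1,c_2)\text{ excludes }y\}\lesssim\Delta_{c_1}(p)+\Delta_{c_2}(p).\tag{1}$$

A pair that does not tie excludes every label on which its rows differ.

A *prior* is a finitely supported law of a pair $(P,h)$, with $P$ finitely supported and $h\in H$. Given $(P,h)$, draw $z_1,z_2,\dots$ i.i.d. from $P$. Let $\omega$ be independent public randomness, let $\mathcal F_k=\sigma(\omega,z_1,\dots,z_{k-1},x_k)$, and let $p_k$ be the law of $y_k$ given $\mathcal F_k$. Define

$$a_k=E[\varphi(p_k)-Q(h(x_k),y_k)],\qquad b_k=\min_G\Pr\{Q(G,y_k)\ne Q(h(x_k),y_k)\},$$

where $G\in H(x_k)$ is $\mathcal F_k$-measurable. Both sequences are nonincreasing, since examples can be ignored.

**Lemma 2:** *For a learner with finitely many actions and a bounded payoff depending on its action, the test example and $h$, the minimax expected payoff is the supremum of the Bayes payoffs. In particular, $\mathcal E_n=\sup_{\rm priors}a_{n+1}$.*

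***Proof:*** Randomized learners form a compact convex set in the product topology. Under each prior, the expected payoff is affine and continuous. Apply the minimax theorem of Sion (1958), and approximate a general $P$ in total variation by finitely supported ones. ∎

The next lemma is a change of measure in the PAC-Bayes style, combined with the chain rule as in Xu and Raginsky (2022). We write $\mathrm{Ent}$ for Shannon entropy.

**Lemma 3:** *Let $Z$ be discrete. Some $k\in(k_0,k_0+w]$ satisfies*

$$I:=I(Z;y_k\mid\mathcal F_k)\le\mathrm{Ent}(Z\mid\omega,z_1,\dots,z_{k_0})/w.$$

*Draw $\tilde y$ from $p_k$, independently of $Z$ given $\mathcal F_k$. If $F:Y\to[-1,1]$ is determined by $(\mathcal F_k,Z)$, then*

$$|EF(y_k)-EF(\tilde y)|\le2\sqrt{I\min(\Pr\{F(y_k)\ne0\},\Pr\{F(\tilde y)\ne0\})}+I.$$

*In particular, for an indicator $F$, each of the two expectations is at most twice the other plus $2I$.*

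***Proof:*** The first claim is the chain rule. Let $\mu$ and $\nu$ be the densities of the joint laws with $y_k$ and with $\tilde y$. Then $\int(\sqrt\mu-\sqrt\nu)^2\le KL(\mu\|\nu)=I$. Use

$$|\mu-\nu|\le2\sqrt{\min(\mu,\nu)}\,|\sqrt\mu-\sqrt\nu|+(\sqrt\mu-\sqrt\nu)^2$$

and the Cauchy–Schwarz inequality. ∎

**Lemma 4:** *Suppose that $H$ has no tie. There is $\kappa>0$ such that every $G\in H(x_k)$ determined by $(\mathcal F_k,Z)$ satisfies*

$$a_k+\kappa b_k\lesssim I+\varepsilon,\qquad\text{where }\varepsilon=\Pr\{Q(G,y_k)>Q(h(x_k),y_k)\}.$$

***Proof:*** Let $G'$ be a conditionally independent copy of $G$ given $\mathcal F_k$. Appending it to $Z$ does not change $I$. Put $F=\ell_G-\ell_{G'}$, $\Delta=E\Delta_G(p_k)$ and $v=\Pr\{F(\tilde y)\ne0\}$. By (1), $v\lesssim\Delta$. Since $EF(\tilde y)=0$, Lemma 3 gives

$$E[\varphi(p_k)-Q(G,y_k)]=-\Delta-EF(y_k)\le-\Delta+\kappa v+(1+1/\kappa)I.$$

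Let $\sigma=\Pr\{Q(G,y_k)<Q(h(x_k),y_k)\}$, and let $\gamma$ be the smallest gap between distinct values of $Q$. Then

$$E[Q(G,y_k)-Q(h(x_k),y_k)]\le\varepsilon-\gamma\sigma.$$

Using $G'$ as a guess gives $b_k\le2v+2I+\varepsilon+\sigma$. Combine the three inequalities, with $\kappa$ small enough that $3\kappa v\le\Delta$ and $\kappa\le\gamma$. ∎

We use one result on realizable binary learning (Aden-Ali et al., 2024): for any rule that selects a consistent hypothesis from a class of VC dimension $D$, the majority of three runs on independent samples of size $m$ has expected error $O(D/m)$.

**Lemma 5:** *There is a randomized rule mapping constraints $(x_i,A_i)_{i\le m}$, with $A_i\subseteq C$, to a classifier $G$ with $G(x)\in H(x)$, which has the following property. If $m+1$ constraints are exchangeable, and some $f\in H$ always satisfies $f(x_i)\in A_i$ for all $i$, then $\Pr\{G(x_{m+1})\notin A_{m+1}\}\lesssim1/m$.*

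***Proof:*** The indicators $(x,A)\mapsto1\{f(x)\notin A\}$ have polynomial growth, hence finite VC dimension. Draw $|C|+1$ samples of size $\lfloor m/(|C|+1)\rfloor$ with replacement from the given constraints. Select a consistent hypothesis for each sample. At each $x$, output a value on which two of them agree.

If the draws were from all $m+1$ constraints, the cited result, applied to each pair of runs, would bound the expected fraction of violated constraints by $O(1/m)$. Such draws miss the test constraint with probability at least $1/e$. Conditioning on that event gives our rule. ∎

Fix $N$. Let $g$, with $g(x)\in H(x)$, be a classifier built from $z_1,\dots,z_N$ that attains $\beta=b_{N+1}$. Put $M=N\beta+2$. An example $(x,y)$ is an *exception* of a classifier $f$ if $Q(f(x),y)\ne Q(g(x),y)$. It is an *improvement* of $f$ if $Q(f(x),y)<Q(g(x),y)$. For $k>N$ with $a_k\ge0$,

$$E\Delta_{g(x_k)}(p_k)\le\beta-a_k\le\beta.\tag{2}$$

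Naming an exception costs about $\ln N$ units of entropy, and this is the source of the logarithm. The next lemma avoids exceptions without naming them, by rejection sampling (compare Harsha et al., 2010).

**Lemma 6:** *Let a σ-field $\mathcal P$ determine $g$, the examples $z_1,\dots,z_k$ and a set $V\subseteq X\times Y$. Let $f\in H\cup\{g\}$ be random, and let $z_{k+1},\dots,z_{k'}$ be exchangeable given $(\mathcal P,f)$. Let $\beta_f$ be the probability that $z_{k+1}$ is an exception of $f$, and let $\nu=\Pr\{z_{k+1}\in V\mid\mathcal P\}$.*

*For $1\le m\le w/2$ and $k+w<k'$, put $W=(z_{k+1},\dots,z_{k+w})$. Using a fresh part of $\omega$, one can construct $Z$ from $(\mathcal P,W,f)$, and then a classifier $G$ from $(\mathcal P,W,Z)$, such that $G(x)\in H(x)$ and*

$$\mathrm{Ent}(Z\mid\mathcal P,\omega,W)\lesssim1+m\beta_f+E\ln(1+w\nu).$$

*For each $i\in(k+w,k']$, both of the following hold except with probability $O(1/m)$:*

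- *if $z_i\in V$, then $G(x_i)=f(x_i)$;*
- *if $z_i$ is an exception of $G$, then it is an exception of $f$.*

***Proof:*** Call an exception of $f$ *hidden* if it lies outside $V$. Let $j$ be the number of hidden examples in $W$, so that $Ej\le w\beta_f$. One bit of $Z$ says whether $j>w/4$. We apply Lemma 5 to $H\cup\{g\}$.

If $j>w/4$, then $Z$ records $f$ on the first $m$ examples of $W$, and the constraints are $\{f(x)\}$. This costs at most $4m\beta_f\ln|C|$ on average.

Otherwise, read from $\omega$ a sequence of independent uniform $m$-subsets of the positions of $W$. Let $J$ be the index of the first subset with no hidden example. Each trial succeeds with probability at least $(1-2j/w)^m\ge e^{-4jm/w}$. Hence $E\ln J\le4m\beta_f$, and the entropy of $J$ is at most $1+2E\ln J$.

Record $J$ and the restriction of $f$ to the examples of $W$ in $V$. By the growth bound and Jensen's inequality, this restriction costs $O(1+E\ln(1+w\nu))$. On the selected subset, use the constraint $\{f(x)\}$ inside $V$, and the constraint $\{c:Q(c,y)=Q(g(x),y)\}$ outside $V$.

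Given the positions of the hidden examples, the other examples remain exchangeable. Lemma 5 therefore covers every test example that is not hidden. For a hidden test example there is nothing to prove. ∎

**Lemma 7:** *Suppose that $H$ has no tie and its stars have bounded size. There is $\eta>0$ with the following property. Let $r\ge1$, and let $(z_i)_{i\in U}$ be finitely many examples, with $U\neq\emptyset$. Suppose that each $z_i$ is an improvement of some $f_i\in H$ having at most $r$ exceptions among these examples. Then there are $j,j'\in U$ such that $(f_j(x_i),f_{j'}(x_i))$ excludes $y_i$ for at least $\eta|U|-r$ indices $i$.*

***Proof:*** Colour each pair $i<j$ by $(y_i,f_i(x_i),f_j(x_i),f_i(x_j))$. A monochromatic set, without its last element, has the pattern of a star for some triple $(c_1,c_2,c')$ and has a common label $y_0$.

Suppose that, among distinct indices of this set, no $z_i$ is an exception of $f_j$ and no pair $(f_j(x_i),f_{j'}(x_i))$ excludes $y_i$. Looking at a middle index then shows that the triple is a threat. By Ramsey's theorem, there is therefore a constant $T$ such that every $T$-subset of $U$ contains such an exception or such an exclusion.

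If $|U|\ge4T^2r$, a random $T$-subset contains such an exception with probability at most $1/2$. So at least a fraction $1/(2T^3)$ of the ordered triples give exclusions, and we average over $(j,j')$. For smaller $U$, the claim is trivial once $\eta\le1/(4T^2)$. ∎

For $k\ge N$ and $r\ge1$, let $V_r(k)$ be the set of examples $z$ that are improvements of some $f\in H$ having at most $r$ exceptions among $z_{N+1},\dots,z_k,z$. These sets decrease in $k$. We now show that they become small.

**Lemma 8:** *Under the hypotheses on $H$ of Lemma 7, if $a_{5N}\ge0$ then*

$$N\Pr\{z_{3N+1}\in V_r(3N)\}\lesssim(M+r)^2.$$

***Proof:*** Put $L(k)=N\Pr\{z_{k+1}\in V_r(k)\}$. This is nonincreasing and at most $N$. We first prove that, for $k\ge2N$, $w\ge2$ and $k'=k+2w\le3N$,

$$L(k')\lesssim\frac Nw\big(M+r+\ln(1+L(k))\big).\tag{3}$$

Let $U$ consist of the $i\in(k,k']$ such that $z_i$ is an improvement of a hypothesis with at most $r$ exceptions among $z_{N+1},\dots,z_{k'}$. These examples lie in $V_r(k)$. By exchangeability, $E|U|=2wL(k'-1)/N$.

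Choose the pair $f,f'$ of Lemma 7 as a symmetric function of $z_{k+1},\dots,z_{k'}$. If $U$ is empty, take $f=f'=g$. For every $i\in(k,k']$,

$$\Pr\{i\in U,\ (f(x_i),f'(x_i))\text{ excludes }y_i\}\ge\eta L(k')/N-r/(2w).\tag{4}$$

Apply Lemma 6 to $f$ and to $f'$, with $V=V_r(k)$ and $m=\lfloor w/2\rfloor$. Here $\beta_f,\beta_{f'}\le r/(2w)$. We obtain $G$ and $G'$ at a total entropy cost $O(r+\ln(1+L(k)))$. Lemma 3 selects $i\in(k+w,k']$ with $I\lesssim(r+\ln(1+L(k)))/w$.

By Lemma 6, Lemma 3 and (1), the left side of (4) is at most a constant times

$$1/w+I+E\Delta_{G(x_i)}(p_i)+E\Delta_{G'(x_i)}(p_i).$$

The example $z_i$ is an exception of $G$ with probability $O(r/w)$. By Lemma 3, $(x_i,\tilde y)$ is one with probability $O(r/w+I)$. Together with (2), this gives $E\Delta_{G(x_i)}(p_i)\lesssim\beta+r/w+I$. The same holds for $G'$, which proves (3).

Start at $k=2N$. While $L=L(k)$ exceeds $K(M+r)^2$, take $w=\lceil NL^{-1/4}\rceil$ and move to $k+2w$. For a large constant $K$, (3) shows that $L$ is divided by at least $16$ at each step. The total length of the steps is then at most $8NK^{-1/4}\le N$. So the process ends by time $3N$. ∎

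These lemmas give the classification. Part (a) and the upper bound in (b) follow known lines. The main point is (c).

**Theorem 1:** *For every loss matrix $Q$ and every class $H$ of finite Natarajan dimension:*

*(a) If $H$ has a tie, then $\mathcal E_n=\Theta(n^{-1/2})$.*

*(b) If $H$ has no tie, then $\mathcal E_n\lesssim\ln n/n$. If it also has arbitrarily large stars for a threat that is not hedgeable, then $\mathcal E_n=\Theta(\ln n/n)$.*

*(c) If $H$ has no tie and its stars have bounded size, then $\mathcal E_n\lesssim1/n$.*

*(d) If $H$ has a fork, then $\mathcal E_n\gtrsim1/n$. Otherwise $\mathcal E_n\le e^{-\Omega(n)}$.*

***Proof:*** *(a)* The loss class has finite pseudo-dimension, so empirical risk minimization gives the upper bound.

Let $c,c'\in H(x)$ tie at $p$, and put $u=\ell_{c'}-\ell_c$. Then $p\cdot u=0$ and $s=\sum_yp(y)u(y)^2>0$. Put all the mass on $x$, with label law $p(1\pm\epsilon u)$ and a random sign. Using $c$ for the plus sign and $c'$ for the minus sign has average risk $\varphi(p)-\epsilon s/2$. A learner has average risk at least $\varphi(p)-\epsilon\tau/2$, where $\tau\lesssim\epsilon\sqrt n$ is the total variation distance between the two sample laws. Take $\epsilon$ to be a small multiple of $n^{-1/2}$.

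*(b)* Let $Z$ be the restriction of $h$ to the first $\lfloor n/2\rfloor$ inputs. Lemmas 3 and 5 provide $k\le n+1$ and $G$ with

$$I\lesssim\ln n/n,\qquad\Pr\{G(x_k)\ne h(x_k)\}\lesssim1/n.\tag{5}$$

Lemmas 4 and 2 give the upper bound.

For the lower bound, let $p$ witness that the threat is not hedgeable. The minimax theorem gives $\eta>0$ and a distribution $p'$ on the support of $p$ such that $p'\cdot\ell_a\ge p'\cdot\ell_{c'}+\eta$ for every $a$ optimal for $p$. For $w$ at most some $w_0>0$, every prediction optimal for $(1-w)p+wp'$ is also optimal for $p$.

Take the uniform distribution on a star of size $m=\lceil Kn/\ln n\rceil$. Choose $j$ uniformly. Use the label law $p'$ at $x_j$ and $p$ elsewhere, and compare with $h_j$. Let $w_i$ be the posterior probability that $j=i$. The Bayes excess at $x_i$ is at least $\eta w_i$ if $w_i\le w_0$, and it is always at least $-w_i$. Hence

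$$\mathcal E_n\ge(\eta-2\Pr\{w_j>w_0\})/m.$$

At most $1/w_0$ indices have $w_i>w_0$. Fano's inequality for lists gives

$$\Pr\{w_j>w_0\}\le\frac{(n/m)KL(p'\|p)+\ln2}{\ln(mw_0)}.$$

This is below $\eta/4$ for large $K$ and $n$.

*(c)* Fix a prior. We may assume $a_{n+1}\ge0$. Let $T\ge2$ be an integer to be chosen, and let $T^2\le N\le(n+1)/5$.

Let $D$ be one plus the number of exceptions of $h$ among $z_{N+1},\dots,z_{5N}$. Then $ED\le4M$, so $\mathrm{Ent}(D)\lesssim\ln M$. The set $V^0=V_D(3N)$ contains every improvement of $h$ among $z_{3N+1},\dots,z_{5N}$. These examples are exchangeable given $h$ and $\mathcal P_0=\sigma(z_1,\dots,z_{3N},D)$. For $\nu_0=\Pr\{z_{5N}\in V^0\mid\mathcal P_0\}$, Lemma 8 gives

$$E\frac{N\nu_0}{D^2(M+D)^2}\lesssim\sum_r r^{-2}.$$

By Jensen's inequality, $E\ln(1+N\nu_0)\lesssim\ln M$.

Inside $(3N,4N]$, take $T$ consecutive windows of length $w=\lfloor N/T\rfloor$, and put $m=\lfloor w/T\rfloor$. In window $j$, apply Lemma 6 with $f=h$ and $V=V^{j-1}$, conditioning on $\mathcal P_0$ and on all earlier rounds. This gives $Z_j$ and $G_j$. Let $V^j$ be $V^{j-1}$ together with all exceptions of $G_j$.

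A later example is an exception of $G_j$ with probability at most $\beta+O(1/m)$. So the logarithmic term of Lemma 6 is $O(\ln M+\ln T)$ in every round. For $Z=(D,Z_1,\dots,Z_T)$, we get

$$\mathrm{Ent}(Z\mid\omega,z_1,\dots,z_{4N})\lesssim N\beta/T+T^2\ln M.$$

Choose $k\in(4N,5N]$ by Lemma 3. Suppose that the conclusions of Lemma 6 hold at $z_k$, but $G_j$ has a larger loss than $h$ there. Then $z_k\notin V^{j-1}$, so $z_k$ is not an improvement of $h$. It is therefore an exception of $G_j$, and hence of $h$, and it lies in $V^j\setminus V^{j-1}$. These events are disjoint in $j$ and have total probability at most $\beta$. So some $G_j$ has $\varepsilon\le\beta/T+O(1/m)$ in Lemma 4.

Using $\ln M\le M/T^3+3\ln T$, we obtain

$$a_{5N}+\kappa b_{5N}\lesssim\beta/T+T^3/N,$$

with a constant independent of $T$. Fix $T$ so large that

$$a_{5N}+\kappa b_{5N}\le\kappa b_N/10+K/N\tag{6}$$

for a constant $K$. Since $a_{5N}\ge0$, this bounds $Nb_N$ along $N=5^jT^2$. Applying (6) to the last admissible $N$ gives $a_{n+1}\lesssim1/n$, uniformly over priors.

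*(d)* Consider a fork $(x,x_0,p)$. By Lemma 1(b), the coordinatewise minimum $u$ of its rows satisfies $p'\cdot u\le\varphi(p')-\eta$ for some $p'$ and $\eta>0$. Draw one label $y$ from $p'$. Put mass $\mu=\eta/(2n)$ on $(x,y)$, and put the rest on $x_0$ with label law $p$. Even a learner who is told which component each example comes from has average excess at least $\mu(\eta-n\mu)$.

Suppose now that there is no fork. Given $\mathcal F_k$, draw a vertex $\hat p$ of a polytope $\{\Delta_c=0\}$ containing $p_k$, with mean $p_k$. For some $\kappa'>0$, every $a\in C$ is then suboptimal for $\hat p$ with probability at most $\Delta_a(p_k)/\kappa'$. By Lemma 3 and (5), which does not require the absence of ties,

$$a_k+\kappa'\Pr\{h(x_k)\text{ is not optimal for }\hat p\}\le o(1)$$

uniformly over priors.

Put $\zeta=\kappa'/(20|C|)$. By Lemma 2, there is a routine of constant sample size that outputs a prediction and a vertex $\hat p$ at a test input $x_0$, and satisfies $\rho-R(h)+\kappa'q\le\zeta$ for all $(P,h)$. Here $\rho$ is its expected risk, and $q$ is the probability that $h(x_0)$ is not optimal for $\hat p$.

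Run it on $\Theta(n)$ independent blocks. For each $x$, keep the predictions that belong to $A(x\mid x_0,\hat p)$ in more than a fraction $1-1/|C|$ of the runs. They all belong to one such set, so a mixture lies below them. These mixtures define a Gibbs classifier $G$.

If $q\le1/(2|C|)$, then except with probability $e^{-\Omega(n)}$ the value $h(x)$ is kept for every $x$, and $R(G)\le R(h)$. Otherwise $\rho\le R(h)-9\zeta$. On fresh data, estimate $\rho$ and $R(G)$ within $\zeta$. Output $G$ unless its estimate exceeds that of $\rho$ by more than $2\zeta$, in which case use a fresh run of the routine. For either range of $q$, the resulting risk is at most $R(h)$ outside an event of probability $e^{-\Omega(n)}$. ∎

As an illustration, take the (0-1) loss with a reject option of cost $\alpha\in(0,1/2)$, and let $H\subseteq Y^X$. There are no ties, and the relevant threats are $(a,a,b)$ with $a\ne b$. None is hedgeable. For binary classes, the logarithm of Bousquet and Zhivotovskiy is therefore necessary for the expected excess risk exactly when the star number is infinite.

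## 3 Multi-class Rate Estimation

Theorem 1 leaves only the hedgeable threats undecided. They can be detected from the matrix alone. Given a threat, let $p^*$ lie in the relative interior of the polytope $\Pi=\{\Delta_{c_1}=\Delta_{c_2}=0\}$. Let $B$ be its support, and let $C^*$ be the set of predictions optimal for $p^*$. Consider the linear program

$$\begin{aligned}\text{Min}_{\lambda,t}\quad&t\\ \text{S.t.}\quad&\sum_{a\in C^*}\lambda_aQ(a,y)\le Q(c',y)+t\qquad(y\in B),\\&\sum_{a\in C^*}\lambda_a=1,\qquad\lambda\ge0.\end{aligned}\tag{7}$$

Every point of $\Pi$ is supported in $B$. For $a\in C^*$, the function $\Delta_a$ is linear and nonnegative on $\Pi$ and vanishes at $p^*$, so it vanishes on $\Pi$. Thus the threat is hedgeable if and only if the value of (7) is at most zero.

**Corollary 1:** *If $Q$ has no hedgeable threat, then for every $H$ the risk $\mathcal E_n$ is $\Theta(n^{-1/2})$, $\Theta(\ln n/n)$, $\Theta(1/n)$ or at most $e^{-\Omega(n)}$. This applies to every $\{0,1\}$-valued matrix, to Lebesgue-almost every matrix with $Q(y,y)=0$, and to the (0-1) loss with a reject option of any cost in $(0,1)$.*

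***Proof:*** The first claim is Theorem 1. Let $v$ be an optimal mixture in (7) for a hedgeable threat. The rows of $c_1$ and $c_2$ agree on $B$. So Lemma 1, applied to the columns in $B$, gives $\gamma>0$ and a mixture $v^-\le\ell_{c_1}-\gamma(v-\ell_{c_1})$ on $B$. Optimality at $p^*$ forces $\ell_{c_1}=(\gamma v+v^-)/(1+\gamma)$ on $B$. Since $v(y_0)<Q(c_1,y_0)$, the restriction of $\ell_{c_1}$ to $B$ is a nontrivial mixture of optimal rows.

This is impossible for a $\{0,1\}$-valued row. By Carathéodory's theorem, it also makes some set of at most $|B|+1$ rows affinely dependent on $B$, which happens on a null set of matrices. For the reject option, only $c_1=\text{reject}$ remains. If rejection is ever optimal, it ties with each class $y$ somewhere on the segment from the uniform law to the point mass at $y$. So it cannot be the first member of a threat. ∎

We turn to the converse. Fix a hedgeable threat $(c,c,c')$ such that $c$ and $c'$ are never optimal together. Let $v$ be an optimal mixture in (7). Lemma 1 gives $\gamma\in(0,1)$ and mixtures satisfying, on all of $Y$,

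$$v^-\le\ell_c-\gamma(v-\ell_c),\qquad v^0\le\ell_c-\gamma1_{Y\setminus B},\qquad v^1\le\tfrac12(\ell_c+\ell_{c'})-\gamma.$$

The *gain* of a rule is the expected loss of $c$ minus that of the rule. Its *regret* is its expected loss minus that of $c'$.

**Lemma 9:** *Given $k$ i.i.d. labels from an unknown $p$, put $\delta=p\cdot(\ell_{c'}-\ell_c)$ and $e_k=2e^{-\gamma^2k/32}$.*

*(a) One rule has gain at least $-e_k$ and regret at most $e_k$. If $\delta\le\gamma/2$, its gain is at least $3\gamma/8-2e_k$.*

*(b) Another rule has nonnegative gain and regret $\lesssim(k+1)^{-1/3}$.*

***Proof:*** (a) Let $\hat\delta$ be the empirical version of $\delta$. Predict $c$ if $\hat\delta>\gamma$, predict $c'$ if $\hat\delta<-\gamma$, and use $v^1$ otherwise. The claims hold without the terms $e_k$ when $|\hat\delta-\delta|\le\gamma/4$. Apply Hoeffding's inequality.

(b) For bounded $k$, predict $c$. Otherwise form three groups of $m=\lfloor k/3\rfloor$ labels. Put $\epsilon=m^{-1/3}$ and $q=p(Y\setminus B)$.

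We first describe a sign test on the third group. Turn each label $y$ into a random sign with mean $\ell_c(y)-v(y)$, and let $\mu=p\cdot(\ell_c-v)$. Use a randomized upper threshold test on the sum of the signs, calibrated to accept with probability $\gamma/(1+\gamma)$ when $\mu=0$. Its acceptance probability $\alpha(\mu)$ is nondecreasing. Use $v$ on acceptance and $v^-$ otherwise. The gain is at least $\mu((1+\gamma)\alpha(\mu)-\gamma)\ge0$. The threshold is $O(\sqrt m)$, so by Hoeffding's inequality the gain is also at least $\mu-O(m^{-1/2})$.

The full rule uses $v^0$ with probability $\epsilon$. Otherwise, it predicts $c'$ if the first group contains a label outside $B$ and the second group has $\hat\delta\le-\epsilon$. In all remaining cases it uses the sign test.

Predicting $c'$ is harmful only when $\delta>0$. So the gain is at least $\epsilon\gamma q-mqe^{-m\epsilon^2/2}$, which is nonnegative for large $m$. If $\delta\ge-2\epsilon$, the regret is therefore at most $2\epsilon$. Otherwise, since $p\cdot v\le p\cdot\ell_{c'}+q$, the regret is at most $\epsilon+e^{-m\epsilon^2/2}+q(1-q)^m+O(m^{-1/2})$. ∎

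A system $\mathcal S$ of subsets of a ground set, called *blocks*, defines a class $H_{\mathcal S}$. It contains the constant $c$ and, for each block, the classifier equal to $c'$ on that block and to $c$ elsewhere. Put

$$r_n(\mathcal S)=\max_{0\le k\le n}(k+1)\,\mathcal E_k(H_{\mathcal S}).$$

The label law $p^*$ shows that $r_n\ge0$. In Lemmas 10 to 12, constants depend only on $Q$.

Call $\mathcal S$ *$n$-sparse* if two blocks share at most $6$ points, and any family of at most $n^7$ blocks can be made pairwise disjoint by deleting at most $24$ points from each.

We also single out the matrix $Q_0$ on $Y=\{0,1\}$ with rows

$$\ell_0=(0,1),\qquad\ell_1=(1,0),\qquad\ell_c=(\tfrac12,\tfrac12),\qquad\ell_{c'}=(1,\tfrac14).$$

Here $c$ is rejection, and $c'$ is a hesitant prediction of class $1$. The prediction $c'$ is never optimal, and $(c,c,c')$ is hedgeable with $v=\ell_1$.

**Lemma 10:** *If $\mathcal S$ is $n$-sparse and $n\ge2$, then $r_n(\mathcal S)\lesssim(\ln n)^{3/4}$. For $Q_0$, $r_n(\mathcal S)\lesssim1$.*

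***Proof:*** Sparsity persists for smaller $n$, so it suffices to treat three batches of $n$ examples each. The *weight* of a set is $n$ times its probability. Gains and regrets on a set are multiplied by its weight.

A block is *active* if it contains at least $7$ distinct inputs of the first batch. There are at most $n^7$ active blocks. Trim them so that they become disjoint.

Fix the block $J$ of the competing classifier. If $J$ is active, it consists of its trimmed version and at most $24$ *extra points*. If not, its at most $6$ observed points are the extra points, and its unobserved part contributes an expected weight of at most $7$. Indeed, among $n+1$ inputs, at most $7$ can be a new point of $J$ while the others show at most $6$ distinct points of $J$.

Put $\Lambda=K_1\ln n$ and $t=\Lambda^{3/4}$, and let $K_1,K_2$ be large constants. We partition the ground set into cells.

1. Points seen at least $4\Lambda$ times in the first batch are *heavy*. Heavy points, and points outside all trimmed blocks, form singleton cells.
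2. Let $A$ be a trimmed block without its heavy points. If the second batch has at least $K_2\Lambda$ examples in $A$, with $\hat\delta\le\gamma/4$ on them, then $A$ is one *merged* cell.
3. Otherwise $A$ is *split*. Its points seen at least $t$ times in the second batch become singletons, and the rest of $A$ is one cell.

On each cell, use the examples of the third batch. Apply Lemma 9(a) if there are at least $\Lambda$ of them, and Lemma 9(b) otherwise. Up to errors with sum $O(1)$, a cell of weight $w$ then has nonnegative gain and regret $\lesssim w^{2/3}$. If $w\ge2\Lambda$, its regret is nonpositive. If moreover $\delta\le\gamma/2$ on the cell, its gain is at least $\gamma w/5$.

By Chernoff's and Hoeffding's inequalities, the following statements hold except with probability $O(1/n)$.

- Heavy points have weight at least $2\Lambda$, and other points have weight at most $8\Lambda$. For the union bound, a point of weight $w<2\Lambda$ is heavy with probability at most $wn^{-2}$.
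- A merged set has weight at least $K_2\Lambda/2$ and has $\delta\le\gamma/2$.
- A split set has weight at most $2K_2\Lambda$ or has $\delta\ge0$.

Heavy points of $J$ therefore cost nothing. The rest of its trimmed version also costs nothing if it is merged or has $\delta\ge0$. Otherwise it has weight $O(\Lambda)$ and, in expectation, $O(\Lambda/t)$ cells. By Hölder's inequality, its regret is $O(\Lambda t^{-1/3})$.

It remains to count the extra points that are not heavy. Their total weight is at most $192\Lambda$. If one of them lies in a merged cell, the gain on that cell pays for all of them once $K_2\ge1920/\gamma$. Otherwise each is either a singleton, with regret $O(\Lambda^{2/3})$, or is seen fewer than $t$ times in the second batch, which contributes an expected weight $O(t)$. The total is $O(\Lambda^{3/4})$.

For $Q_0$ there is a simpler rule, the nearest neighbour rule of Cover and Hart (1967). If class $1$ has probability $\theta$ in a cell, repeating one observed label has loss $2\theta(1-\theta)\le\min(\frac12,1-\frac34\theta)$. So it does at least as well as both $c$ and $c'$. Use it on each point seen in the second batch. Use it, with the third batch, on the rest of each trimmed block, and predict $c$ where no label is available. On $J$, only an unobserved remainder and unobserved extra points cost anything. Each has expected weight $O(1)$. ∎

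The next construction uses a locally sparse random system, in the spirit of Erdős (1959), and a second moment argument, as in Addario-Berry et al. (2010).

**Lemma 11:** *There is $\kappa_0>0$ such that, for all large $N$, some system $\mathcal S_N$ on $N$ points is $n$-sparse for all $n\le N^{1/84}$ and has $r_{N^2}(\mathcal S_N)\ge\kappa_0\ln N$.*

***Proof:*** Take $N$ blocks, and put each point in each block independently with probability $\pi=N^{-2/3}$. With probability tending to one, all block sizes and point degrees lie in $[\pi N/2,2\pi N]$. The probability that some two blocks share $7$ points is at most $N^9\pi^{14}\to0$.

For a fixed family of $b\le N^{1/12}$ blocks, let $S=\sum_x(\deg x-1)_+$, with degrees counted within the family. For $\lambda=N^{1/6}$,

$$E\lambda^S\le(1+2(b\pi)^2\lambda)^N\le e^2.$$

Hence $\Pr\{S\ge12b\}\le e^2N^{-2b}$, and a union bound gives $S<12b$ for all such families. Each family then has a block with at most $24$ shared points. Delete these points from that block, set it aside and repeat. This proves sparsity.

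Fix such a system. Let $\mu_x$ be the fraction of blocks containing $x$, and put

$$\xi_J(x)=\frac{1_J(x)-\mu_x}{1-\mu_x},\qquad\zeta(y)=\frac{1\{y=y_0\}}{p^*(y_0)}-1.$$

Choose a block $J$ uniformly. Let $x$ be uniform, with label law $p^*(y)(1+\xi_J(x)\zeta(y))$. On $J$ the label is $y_0$, so the classifier of $J$ has gain $\gtrsim\pi$.

Let $E_0$ refer to samples with label law $p^*$ everywhere, and let $L_J$ be the likelihood ratio of the sample under $J$. Since $c$ is optimal for $p^*$, the gain of a learner at $x$ is at most $\xi_J(x)\theta(x)$, where $|\theta(x)|\le2$ and $\theta$ depends only on the sample. Its average gain is therefore at most

$$\frac2N\sum_x\frac{\mu_x}{1-\mu_x}\,E_0\Big|\operatorname*{avg}_{J\ni x}(L_J-1)-\operatorname*{avg}_J(L_J-1)\Big|.\tag{8}$$

With $\chi=1/p^*(y_0)-1$, we have

$$E_0L_JL_{J'}=\big(1+\chi\operatorname*{avg}_x\xi_J(x)\xi_{J'}(x)\big)^n.$$

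The average over $x$ is at most $3\pi$ if $J=J'$, and at most $7/N$ otherwise. Take $n=\lfloor\ln N/(18\chi\pi)\rfloor$. The diagonal terms are then at most $N^{1/6}$, and the others are at most $1+o(1)$. Both averages in (8) involve at least $N^{1/3}/2$ blocks, so their second moments tend to zero. Thus (8) is $o(\pi)$, and $n\mathcal E_n\gtrsim n\pi\gtrsim\ln N$. ∎

**Lemma 12:**

*(a) If the ground set is split into finitely many parts, then $r_n$ is at most the sum of its values on the restricted systems.*

*(b) On at most $N$ points, $\sup_nr_n\lesssim1+r_{N^2}$.*

*(c) If $\mathcal S$ is a restriction of a system $\mathcal S'$ that has a point in no block, and $r_n(\mathcal S)\ge3$, then $\mathcal E_n(H_{\mathcal S'})\ge r_n(\mathcal S)/(16n)$.*

***Proof:*** (a) Learn separately on each part. A part of probability $\mu$ receives $k\sim\mathrm{Bin}(n,\mu)$ examples, and $E[\mu/(k+1)]\le1/(n+1)$.

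(b) On each point seen $k\ge K\ln(N+1)$ times in the first half of the sample, use Lemma 9(a). For large $K$, $e_k\lesssim1/(N(k+1))$, so these points contribute $O(1/n)$ in total. The other points have total probability $\mu$ with $E\mu\lesssim N^2/n$. On them, use a minimax learner with at most $N^2$ examples of the second half. As in (a), this contributes $\lesssim r_{N^2}(1/n+E\mu/N^2)$.

(c) Let $k\ge1$ attain $r_n(\mathcal S)$. Give any distribution on the ground set of $\mathcal S$ the mass $\mu=k/(4n)$. Put the rest on the additional point, with label law $p^*$, where no learner can gain. A sample of size $n$ can be simulated from $k$ original examples, except with probability $(e/4)^k\le\mathcal E_k(H_{\mathcal S})/2$. Hence $\mathcal E_n(H_{\mathcal S'})\ge\mu\,\mathcal E_k(H_{\mathcal S})/2$. ∎

Call a positive function $f$ *regular* if it is nondecreasing and unbounded, $f(n)\le\ln n$ for large $n$, and $f(n^2)=O(f(n))$.

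**Theorem 2:** *Suppose that $Q$ has a hedgeable threat $(c,c,c')$ such that $c$ and $c'$ are never optimal together. For every regular $f$ with $f(n)\gtrsim(\ln n)^{3/4}$, there is a class of finite Natarajan dimension with*

$$\mathcal E_n=\Theta(f(n)/n).$$

*For $Q_0$, this holds for every regular $f$.*

***Proof:*** For each large $j$, let $N_j$ be the least $N$ with $\kappa_0f(N)\ge2^j$. Delete the points of $\mathcal S_{N_j}$ one at a time. By Lemma 12(a) and (b), each deletion lowers $r_{N_j^2}$ by at most a constant. By Lemma 11, some restriction $\mathcal T_j$ therefore satisfies

$$2^j\le r_{N_j^2}(\mathcal T_j)\le2^j+O(1).$$

Let $\mathcal S$ be the disjoint union of the $\mathcal T_j$ and of one point in no block. Two blocks share at most $6$ points, so $H_{\mathcal S}$ has finite Natarajan dimension.

For the lower bound, take the largest $j$ with $N_j^2\le n$. Then $2^{j+1}>\kappa_0f(\lfloor\sqrt n\rfloor)\gtrsim f(n)$, and Lemma 12(c) applies.

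For the upper bound, Lemma 12(b) shows that the systems with $N_j<n^{84}$ contribute a geometric sum of order at most $f(n^{84})\lesssim f(n)$. The union of all the others, with the additional point, is $n$-sparse. Lemma 10 and Lemma 12(a) finish the proof. ∎

Thus the single matrix $Q_0$ has classes with exact rates $(\ln n)^a/n$ for every $a\in(0,1]$, as well as $\ln\ln n/n$ and $\log^*n/n$.

Say that $Q$ *has no overlaps* if distinct predictions that are optimal for the same $p$ always differ on its support. This holds for $Q_0$ and for every matrix with distinct entries in each column. It also holds for hesitation among all nonempty sets of classes up to a given size, when a miss costs $1$ and a hit has a smaller cost that increases strictly with the size. In that case, an optimal set is always contained in the support of $p$.

**Corollary 2:** *Let $Q$ have no overlaps. If (7) has a positive value for every threat, then every class falls into one of the four regimes of Corollary 1. Otherwise every rate $(\ln n)^a/n$ with $3/4\le a\le1$ occurs.*

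***Proof:*** Without overlaps, distinct predictions that do not tie are never optimal together. So every hedgeable threat has the form required by Theorem 2. ∎

The dichotomy remains open for matrices that have hedgeable threats, but none of the form required by Theorem 2. We have not treated classes of infinite Natarajan dimension. The learners obtained through Lemma 2 are not claimed to be computationally efficient.
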